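# LOWER BOUNDS FOR DISTRIBUTED COORDINATE METHODS WITH AND WITHOUT REASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study convex minimization when each client controls at most half of the coordinates and computes without limit between communication rounds. The known lower bound for this setting fixes the partition and uses a quadratic. Quadratics become solvable in three rounds once the server may reassign coordinates. We prove lower bounds for arbitrary randomized protocols on convex functions with $\nu$-Hölder gradient, $\nu\in[0,1]$. They hold in dimension polynomial in the number of rounds $T$ and the logarithm of the number of clients. With adaptively reassigned, overlapping blocks, the error is $\Omega(T^{-(1+\nu)})$. With any deterministic list of blocks fixed in advance, it is $\Omega(T^{-(1+3\nu)/2})$, the rate of ordinary gradient methods. We attain the first bound with a new method that uses blocks of size proportional to the dimension, polynomially many clients, and unrestricted computation and messages. In this regime, reassignment does not improve the smooth rate but improves the rate for every $\nu<1$. For Lipschitz functions, it reduces the number of rounds from $\Theta(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-1})$.

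## 1 INTRODUCTION

Distributed coordinate methods give each client a block of variables and freeze the others until the next synchronization (Richtárik & Takáč, 2016). When communication dominates the cost, clients can afford to explore their blocks thoroughly. Anonymous (2026) quantifies the benefit through a cross-coupling constant $M$. Their accelerated method, A-PiCS, has error $O(MR^2/T^2)$ after $T$ rounds on convex functions, where $R$ is the initial distance to a minimizer. They prove a matching lower bound for linear-span methods with two fixed blocks.

That lower bound depends on the blocks staying fixed. Split the coordinates into four equal groups, and give two clients the three possible pairings in three rounds. Any two coordinates then share a block at some time, so the server learns any quadratic completely.

This suggests two ways to improve the result. One could reassign coordinates to beat $T^{-2}$. One could also use local computation to dispense with smoothness of the coupling. We determine, in high dimension, what these two ideas can achieve separately and together.

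**Contributions.** **A lower bound with reassignment (Section 3).** For blocks of at most half the coordinates, every protocol has worst-case error $\Omega(T^{-(1+\nu)})$. In particular, A-PiCS remains optimal against randomization, overlap and adaptive reassignment. **A lower bound for static blocks (Section 4).** For a deterministic list of such blocks, unlimited local computation does not improve the order of the gradient-method rate for any $\nu$. **Acceleration without smoothness (Section 5).** With reassignment, proportional block size and polynomially many clients, error $O(T^{-(1+\nu)})$ is attainable. This shows that the first lower bound is tight. The method is not computationally efficient.

## 2 SETTING AND PRELIMINARIES

**Setting.** For $\nu\in[0,1]$, let $\mathcal F_\nu(L,R)$ contain the differentiable convex functions $f:\mathbb R^d\to\mathbb R$ that have a minimizer $x^\star$ with $\|x^\star\|\le R$ and satisfy
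$$\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu\qquad(x\ne x').$$
For $\nu=0$, this is Lipschitz continuity of $f$, up to a factor of two in $L$. The *error* of a point $\hat x$ is $f(\hat x)-f^\star$, where $f^\star=f(x^\star)$.

A *slice* is a set $\bar x+\mathbb R^B$, with anchor $\bar x\in\mathbb R^d$ and block $B\subseteq[d]$. In each of $T\ge1$ rounds, the server gives one slice with $|B|\le s$ to each of at most $Q$ clients. It learns the entire restriction of $f$ to these slices. After the last round it outputs a point. Its choices are arbitrary measurable functions of earlier answers and a random seed. Throughout, $s\le d/2$ and $n:=d/s$.

We call such a protocol *dynamic*. It is *static* if its blocks come from a deterministic list $B_1,\dots,B_Q$ fixed before the objective. In both cases, blocks may overlap and anchors may differ between clients. The model of Anonymous (2026) is the static case with a partition and a common anchor.

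Both lower bounds assume
$$d\ge C\,T^{10}\log^2(Qd).\tag{1}$$

**Notation.** Norms are Euclidean, and $c,C,C_1$ are positive absolute constants. The space $\mathbb R^B$ consists of the vectors supported on $B$, and $P_B$ projects onto it. We write $a_+=\max\{a,0\}$. The *cross-coupling* of $f$ for a partition $(B_i)$ is the least $M$ such that, for all $x,h$,
$$\sum_i\|P_{B_i}[\nabla f(x+h-P_{B_i}h)-\nabla f(x)]\|^2\le M^2\|h\|^2 .$$

## 3 COMMUNICATION LOWER BOUND WITH REASSIGNMENT

**Theorem 3.1.** *Assume $s\le d/2$ and (1). For every $\nu\in[0,1]$ and every dynamic protocol, there is $f\in\mathcal F_\nu(L,R)$ on which, with probability at least $3/4$, the error is at least*
$$c\,LR^{1+\nu}/T^{1+\nu}.$$

We hide a chain of sparse directions in a large public dictionary. Any block misses a constant fraction of the support of almost every dictionary vector. A client that moves along such a vector must therefore leave the convex hull of the dictionary. We use this displacement to mask the chain.

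Set
$$m=T+1,\quad \delta=\frac1{8m},\quad \gamma=\frac1{160m^2},\quad N=32m^2Qd,\quad \ell=\lceil8\gamma^{-2}\ln N\rceil .$$
Take $\ell$ disjoint groups of $\lfloor d/\ell\rfloor$ coordinates. Form independent sets $S_1,\dots,S_N$, each by choosing one coordinate uniformly and independently from every group. Put
$$a_j=\mathbf 1_{S_j}/\sqrt\ell,\qquad \mathcal C=m\cdot\operatorname{conv}\{\pm a_1,\dots,\pm a_N\}.$$

**Lemma 3.2.** *Under (1), the following holds with probability at least $15/16$. For every slice with $|B|\le d/2$, all but at most $2d$ indices $j$ satisfy*
$$|\langle a_j,x\rangle|\le\sqrt3\,\|P_{S_j}(x-z)\|+4\gamma\|x-z\|+5\gamma m\tag{2}$$
*for all $x$ in the slice and all $z\in\mathcal C$.*

Draw $j_1,\dots,j_m$ independently and uniformly from $[N]$. Write $u_k=a_{j_k}$, $I_k=S_{j_k}$ and $I_0=\varnothing$. The links of the chain and their masks are
$$e_1(x)=1-\langle u_1,x\rangle,\qquad e_k(x)=\langle u_{k-1}-u_k,x\rangle\quad(2\le k\le m),$$
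$$r_k(y)=\Big(12\|P_{I_{k-1}}y\|^2+12\|P_{I_k}y\|^2+\|y\|^2/m+\delta^2\Big)^{1/2}.$$
For $r\ge0$, let $\psi(e,r)=\min_{p\ge r}\{p^2+(|e|-p)_+^2\}$. Then
$$\psi(e,r)\ge\max\{r^2,e^2/2\},\qquad \psi(e,r)=r^2\ \text{ if }|e|\le r.\tag{3}$$
The hard function is $f=F^{(1+\nu)/2}$, where
$$F(x)=\min_{z\in\mathcal C}\Big\{25\|x-z\|^2+m\delta^2+\sum_{k=1}^m\big[\psi(e_k(x),r_k(x-z))-r_k(x-z)^2\big]\Big\}.\tag{4}$$
A link vanishes from (4) whenever it is smaller than its mask. Sparsity allows all $m$ masks to fit under the single term $25\|x-z\|^2$, so smoothness does not deteriorate with $m$.

**Lemma 3.3.** *If $I_1,\dots,I_m$ are disjoint, then $f\in\mathcal F_\nu(366,\sqrt m)$ and $\min F=1/(64m)$.*

**Remark 3.4.** A convex function with $L$-Lipschitz gradient has cross-coupling at most $L$ for every partition (Anonymous, 2026, Lemma C.1). Taking $\nu=1$ and $L=M$ in Theorem 3.1 gives error $\Omega(MR^2/T^2)$ on functions whose cross-coupling is at most $M$ for all partitions. A-PiCS attains this order with any one partition (their Theorem 5.2). Under (1), no dynamic protocol with $s\le d/2$ improves this guarantee by more than a constant factor.

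## 4 COMMUNICATION LOWER BOUND FOR STATIC BLOCKS

**Theorem 4.1.** *Assume $s\le d/2$ and (1). For every $\nu\in[0,1]$ and every static protocol, there is $f\in\mathcal F_\nu(L,R)$ on which, with probability at least $3/4$, the error is at least*
$$c\,LR^{1+\nu}/T^{(1+3\nu)/2}.$$

A maximum of a few generic affine functions does not suffice, since clients can inspect every piece. We instead arrange that each later piece has an earlier copy with the same slope on a client's block.

In this section, set $m=T+1$, $\gamma=1/(136m^{3/2})$ and $N=\lceil8mQ/\gamma^2\rceil$. Take a complete $N$-ary tree of depth $m$. Attach a vector $a_v\in\{\pm d^{-1/2}\}^d$ to each non-root node, with signs chosen in Appendix D. Let $K_v=\{a_v\}$ at leaves. At the other non-root nodes, let
$$K_v=\{(I-P_{B_j})a_v+P_{B_j}g:\ j\in[Q],\ v'\text{ a child of }v,\ g\in K_{v'}\}.\tag{5}$$
Copying overwrites coordinates, so all these vectors have norm one, however deep the tree is.

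Let $v_1,\dots,v_m$ be a uniformly random path down from the root. The hard function is
$$f(x)=\min_y\Big\{\varphi(y)+\frac{\|y-x\|^2}{\gamma}\Big\},\qquad \varphi(y)=\max\Big\{2\|y\|-4,\ \max_{k\le m}\max_{g\in K_{v_k}}\big[\langle g,y\rangle-12k\gamma\big]\Big\}.\tag{6}$$

## 5 AN ACCELERATED METHOD WITH REASSIGNMENT

The upper bound needs only a growth condition at the minimizer.

**Theorem 5.1.** *Assume $s\ge C\log(dT)$ and $Q\ge(dT)^{C_1}$. Given $\Lambda,R>0$, put $r=nR/T$. There is a dynamic protocol with the following guarantee. If $f$ is convex, $\|x^\star\|\le R$, and*
$$f(x)-f^\star\le\Lambda\big(r^2+\tfrac12\|x-x^\star\|^2\big)\quad\text{for all }x,\tag{7}$$
*then its error is at most $C\Lambda r^2$ with probability at least $9/10$. In particular, error $CL(nR/T)^{1+\nu}$ is attainable on $\mathcal F_\nu(L,R)$ with this probability.*

Rescale so that $\Lambda=R=1$, and put $\alpha=1/(6n)$. For $B\subseteq[d]$ and $w\in(-1,2)^d$, define
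$$\phi_B(z,w)=\max_{h\in\mathbb R^B}\Big\{f(z+h)-\sum_{i\in B}\frac{2h_i^2}{2-w_i}\Big\},\qquad \Phi_\sigma(x,w)=\mathbb E\,\phi_B(x+\sigma U,w).$$
Here $B$ contains each coordinate independently with probability $\alpha$, and $U$ is independent and uniform on $[-1,1]^d$. Thus clients *maximize* a penalized objective over a random block.

**Lemma 5.2.** *Under (7), $\Phi_\sigma$ is jointly convex, is nondecreasing in $\sigma\ge0$, and satisfies*
$$f(x)\le\Phi_\sigma(x,w)\le f^\star+r^2+2\|x-x^\star\|^2+d\sigma^2.\tag{8}$$
*Every $(g,-q)\in\partial\Phi_\sigma(x,w)$ satisfies $q_i\ge\alpha g_i^2/8$ for all $i$.*

The last inequality replaces smoothness. If $|g_i|$ is large, raising $w_i$ gives a decrease of order $g_i^2$. Once $w_i$ is large, the server gives coordinate $i$ to every client. The other coordinates need only short steps, which clients can simulate by random rounding.

The parameters are
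$$\eta=\frac{\alpha^2}{32},\quad\theta_t=\frac4{t+4},\quad E_t=\frac{\theta_t^2}{\eta},\quad\tau_t=\frac{60E_t}{s},\quad\rho_t=4\eta\sqrt{\frac{\tau_t}{\alpha}},\quad\sigma_t=\frac{2\rho_t}{\alpha}.$$
With $J_t$ as in Algorithm 1, let
$$\Psi_t(x,w)=\Phi_{\sigma_t}(x,w)+\tau_t\sum_iw_i,\qquad \pi_t(h)=\frac{\|h\|^2}{2\eta}+\frac{10E_t}{\rho_t^2}\sum_{i\notin J_t}(|h_i|-\rho_t)_+^2 .$$
Write $[h]_\xi$ for the unique point of $\xi+2\sigma_t\mathbb Z^d$ in $h+[-\sigma_t,\sigma_t)^d$.

**Algorithm 1.** Start from $x_0=v_0=w_0=0$. For $t=0,\dots,T-1$:

1. Set $y_t=(1-\theta_t)x_t+\theta_tv_t$, $\bar w_t=(1-\theta_t)w_t$ and $J_t=\{i:\bar w_{t,i}\ge1/2\}$.
2. For each of $\lceil(dT)^{C_1}\rceil$ clients, independently draw $B$ as above and $\xi$ uniform on $[-\sigma_t,\sigma_t)^d$. Put $B'=\{i:|\xi_i|\ge\sigma_t-2\rho_t\}$. Assign the anchor $y_t+\xi$ and the block $J_t\cup B\cup B'$. Abort if a block has more than $s$ coordinates.
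3. Each client returns $\phi_B(y_t+[h]_\xi,w)$ for all $(h,w)$ in a finite net of $\mathcal D_t=\{h:\pi_t(h)\le10E_t\}\times[0,1]^d$.
4. Choose the net point $(h_t,w_{t+1})$ minimizing the average answer plus $\tau_t\sum_iw_i+\pi_t(h)$.
5. Set $x_{t+1}=y_t+h_t$. Let $v_{t+1}$ be the projection of $v_t+(\eta/\theta_t)\nabla\pi_t(h_t)$ onto the unit ball.

Output $x_T$.

Each round approximates the problem
$$V_t=\min_{h\in\mathbb R^d,\ w\in[0,1]^d}\ \Psi_t(y_t+h,w)+\pi_t(h).\tag{9}$$
Its solution satisfies the inequality that a gradient step provides for smooth functions.

**Lemma 5.3.** *Let $(h,w)$ solve (9), and let $g=-\nabla\pi_t(h)$. For every $u\in\mathbb R^d$,*
$$V_t\le\Psi_t(u,\bar w_t)+\langle g,y_t-u\rangle-\tfrac\eta2\|g\|^2 .$$

## 6 COMPARISON TO BASELINE METHODS

One round with static blocks covering $[d]$ gives a function value and a full gradient. The fast gradient method for Hölder gradients has error $O(LR^{1+\nu}T^{-(1+3\nu)/2})$ after $T$ such calls (Nesterov, 2015). It therefore matches Theorem 4.1, while Theorem 5.1 matches Theorem 3.1.

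**Table 1.** Minimax error after $T$ rounds, with success probability $1/2$. Here $n=d/s\ge2$ is fixed, $Q=\lceil d^{2C_1}\rceil$, and $d$ satisfies (1) and is large in terms of $n$. Constants may depend on $n$.

| Class | Static | Dynamic |
|---|---|---|
| Smooth, $\nu=1$ | $\Theta(LR^2/T^2)$ | $\Theta(LR^2/T^2)$ |
| Hölder, $0<\nu<1$ | $\Theta(LR^{1+\nu}/T^{(1+3\nu)/2})$ | $\Theta(LR^{1+\nu}/T^{1+\nu})$ |
| Lipschitz, $\nu=0$ | $\Theta(LR/\sqrt T)$ | $\Theta(LR/T)$ |

The lower bound of Anonymous (2026, Theorem 6.1) corresponds to the top-left entry, for two clients and linear-span methods.

## 7 CONCLUSION

In the regime of Table 1, reassignment improves the worst-case rate exactly when $\nu<1$. Our upper bound relies on overlapping blocks, separate anchors, and exponentially large computation and messages. We do not know whether the gain survives without these resources, or with random blocks drawn only once. We have also not determined the optimal dependence on $n$ for $\nu<1$, or the least dimension in which the lower bounds hold.

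## REFERENCES

Anonymous. Communication-efficient distributed coordinate-descent methods. Submission to ICLR 2027, 2026.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457, 2023.

Z. Chen, L. Luo, and Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599, 2016.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903, 2018.

J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 22, 2012.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31, 2015.

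J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

R. Luo, A. Rodomanov, and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10, 1994.

Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 152, 2015.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 49, 1994.

P. Richtárik and M. Takáč. Distributed coordinate descent method for learning with big data. *JMLR*, 17, 2016.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

## A RELATED WORK

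**Partitioned variables.** The closest work is Anonymous (2026), whose anchored block oracle motivates our model. Chen et al. (2016) prove lower bounds for partitioned features under restrictions on updates and messages. Luo et al. (2026) treat distributed saddle problems for gradient-span methods. These bounds concern fixed partitions.

**Parallel lower bounds.** Nemirovski (1994), Diakonikolas & Guzmán (2018) and Bubeck et al. (2019) limit the number of point queries per round, so their results do not cover slices. We use Nemirovski's staggered offsets and the local smoothing of Guzmán & Nemirovski (2015). Shielding hidden pieces by another function appears in Bubeck et al. (2019). Our chain is that of Nesterov (2018), with insensitive links as in Woodworth & Srebro (2016). The sets $S_j$ form a design in the sense of Nisan & Wigderson (1994). To our knowledge, the masking (4) and the copying (5) are new.

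**Smoothing.** Convolution smoothing for parallel optimization is due to Duchi et al. (2012). Bubeck et al. (2019) and Carmon et al. (2023) reuse one batch of samples throughout a neighborhood. We do so with a standard randomly shifted grid. The function $\phi_B$ is a partial sup-convolution (Lasry & Lions, 1986), and Lemma 5.2 is an analogue of the associated Hamilton–Jacobi equation for random blocks. The outer iteration is Nesterov's acceleration.

## B COMMON TOOLS

**Scaling.** If $f\in\mathcal F_\nu(L_0,R_0)$, then $\frac{LR^{1+\nu}}{L_0R_0^{1+\nu}}f(R_0x/R)$ belongs to $\mathcal F_\nu(L,R)$. Scaling preserves slices. It therefore suffices to bound the error divided by $L_0R_0^{1+\nu}$.

**Truncated runs.** Each hard function is built from public data and $m=T+1$ independent hidden choices. We define functions $f_t$ that use only the first $t$ choices, and run the protocol with round $t$ answered by $f_t$. On transcripts that no admissible objective produces, extend the protocol arbitrarily.

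Given the public data and the seed, the slices of round $t$ are independent of choices $t,\dots,m$. We regard the output as a slice with empty block in round $m$. If $f=f_t$ on all slices of round $t$ for every $t\le T$, induction shows that this run equals the true run on $f$. A probability bound over the construction and the seed then yields one fixed hard function, by averaging.

**Lemma B.1.** *Let $g_1,\dots,g_k$ be unit vectors with $|\langle g_i,g_j\rangle|\le\gamma^2/2$ for $i\ne j$. If $|\langle g_i,x\rangle|>\gamma\|x\|$ for every $i$, then $k<2/\gamma^2$.*

*Proof.* For $k\ge1$ and suitable signs, $k^2\gamma^2<\|\sum_i\pm g_i\|^2\le k+k^2\gamma^2/2$. ∎

## C PROOFS FOR SECTION 3

Put $q=\lfloor d/\ell\rfloor$. Condition (1) gives $q\ge16m^2\ell$ and $2/\gamma^2\le d$.

### C.1 Proof of Lemma 3.2

For $i\ne j$ and an integer $k\ge1$, we have $\Pr(|S_i\cap S_j|\ge k)\le(\ell/q)^k\le e^{-k}$. Hence, except with probability $N^2e^{-\gamma^2\ell/2}\le N^{-2}$,
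$$0\le\langle a_i,a_j\rangle\le\gamma^2/2\quad\text{for all }i\ne j.\tag{10}$$
For fixed $B$ with $|B|\le d/2$, we have $\mathbb E|S_j\cap B|\le d/(2q)\le0.6\ell$. Hoeffding's inequality gives $\Pr(|S_j\cap B|>3\ell/4)\le e^{-\ell/25}$. The probability that some $B$ has $d$ such indices is at most $(2Ne^{-\ell/25})^d$. These two failure probabilities sum to less than $1/16$. Assume neither failure occurs.

Fix a slice, and let $\bar x=(I-P_B)x$, which is the same for all its points. By Lemma B.1, all but $2d$ indices satisfy
$$p:=\|P_Ba_j\|^2\le3/4,\qquad|\langle a_j,\bar x\rangle|\le\gamma\|\bar x\|.$$
For such an index, let $b=a_j-(I-P_B)a_j/(1-p)$. This vector is supported on $S_j$, and
$$\langle b,a_j\rangle=0,\qquad\|b\|^2=\frac p{1-p}\le3,\qquad\|b\|_\infty\le\frac3{\sqrt\ell}.$$
By (10), $|\langle b,a_i\rangle|\le3\gamma^2/2\le\gamma$ for $i\neq j$. Thus $|\langle b,z\rangle|\le\gamma m$ on $\mathcal C$. Now write
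$$\langle a_j,x\rangle=\langle b,x-z\rangle+\langle b,z\rangle+\frac{\langle a_j,\bar x\rangle}{1-p}.$$
Since $\|\bar x\|\le\|x\|\le\|x-z\|+m$, inequality (2) follows. ∎

### C.2 Proof of Lemma 3.3

*Convexity.* By disjointness, $D(y)=25\|y\|^2+m\delta^2-\sum_kr_k(y)^2$ is a positive semidefinite quadratic form. The expression minimized in (4) equals
$$D(x-z)+\sum_k\psi(e_k(x),r_k(x-z)).\tag{11}$$
The function $\sqrt\psi$ is nondecreasing in $r$. It is convex, being a partial minimum of the convex function $\|(p,(|e|-p)_+)\|$. Each $r_k$ is convex and each $e_k$ is affine. So the square root of (11) is the Euclidean norm of nonnegative convex functions of $(x,z)$, and is convex. Minimizing over $z$ shows that $G:=\sqrt F$ is convex. Hence $F$ and $f=G^{1+\nu}$ are convex.

*Minimum.* By (3), $F\ge m\delta^2=1/(64m)$. The $u_k$ are orthonormal, so equality holds at $x=z=\sum_ku_k$, which has norm $\sqrt m$.

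*Smoothness of $F$.* For any vector $y$, substituting $p=\|(y,\xi)\|$ gives
$$\psi(e,\|y\|)-\|y\|^2=\min_{\xi\in\mathbb R,\ \|\omega\|\le1}\big\{\xi^2+(e-\langle\omega,(y,\xi)\rangle)^2\big\}.$$
Write $r_k(y)=\|(A_ky,\delta)\|$, where $\sum_k\|A_kh\|^2\le25\|h\|^2$. The linear parts $e_k'$ of the links satisfy $\sum_ke_k'(h)^2\le4\|h\|^2$. Thus $F$ is an attained minimum of quadratics in $x$, each with quadratic part at most
$$(25+2\cdot4+2\cdot25)\|h\|^2=83\|h\|^2.$$
At every $x$ there is therefore a vector $g$ with $F(x+h)\le F(x)+\langle g,h\rangle+83\|h\|^2$ for all $h$. Every subgradient at $x$ must equal $g$. Hence $F$ is differentiable with $166$-Lipschitz gradient (Nesterov, 2018, Theorem 2.1.5).

*Hölder continuity.* Since $F>0$, smoothness gives $\|\nabla F\|^2\le332F$. So $\|\nabla F\|\le20G$, and $G$ is $10$-Lipschitz. Also $\nabla f=\frac{1+\nu}2G^{\nu-1}\nabla F$.

Let $\Delta=\|x-x'\|>0$, with $G(x')\le G(x)$. If $G(x')\le\Delta$, then $G(x)\le11\Delta$, and the two gradient norms sum to at most $240\Delta^\nu$. Otherwise,
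$$\|\nabla f(x)-\nabla f(x')\|\le166\Delta\,G(x)^{\nu-1}+20G(x')\cdot G(x')^{\nu-2}\cdot10\Delta\le366\Delta^\nu.\qquad∎$$

### C.3 Proof of Theorem 3.1

Define $F_t$ by keeping only the terms $k\le t$ in the sum in (4), and put $f_t=F_t^{(1+\nu)/2}$. The dictionary is the public data. Consider the following events in the truncated run.

- The conclusion of Lemma 3.2 holds. This fails with probability at most $1/16$.
- The sets $I_k$ are disjoint. This fails with probability at most $\binom m2(1/N+\ell/q)\le1/16$.
- For all $t\le k\le m$, the index $j_k$ satisfies (2) on every slice of round $t$. Given the first event, this fails with probability at most $m^2Q\cdot2d/N=1/16$.

All three hold with probability greater than $3/4$. Assume they do.

Let $x$ lie in a slice of round $t$, let $z\in\mathcal C$, and put $y=x-z$. For $k>t$, inequality (2) and Cauchy–Schwarz give
$$|e_k(x)|\le\sqrt3\|P_{I_{k-1}}y\|+\sqrt3\|P_{I_k}y\|+8\gamma\|y\|+10\gamma m\le r_k(y),$$
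because $256\gamma^2\le1/m$ and $20\gamma m=\delta$. By (3), these links contribute zero for every $z$. So $f=f_t$ on the slice, and the truncated run is the true run.

At the output $\hat x$, the same estimate gives $|\langle u_m,\hat x\rangle|\le r_m(\hat x-z)$ for every $z\in\mathcal C$. If $|\langle u_m,\hat x\rangle|>1/2$, then (3) and (11) give $F(\hat x)\ge1/4$. Otherwise $\sum_ke_k(\hat x)=1-\langle u_m,\hat x\rangle\ge1/2$, so
$$F(\hat x)\ge\tfrac12\sum_ke_k(\hat x)^2\ge\frac1{8m}.$$
In both cases $F(\hat x)\ge8\min F$, and the error is at least $(64m)^{-(1+\nu)/2}$. Dividing by $366\,m^{(1+\nu)/2}$ proves the theorem. ∎

## D PROOFS FOR SECTION 4

### D.1 Choice of signs

By (5), each $g\in K_v$ is described by a labeling of coordinates by nodes: coordinate $i$ is copied from the vector at its label. All labels lie in the subtree of $v$, and at least half equal $v$. Include also the constant labelings, which describe the vectors $a_v$. There are at most $2m(NQ)^m$ labelings, and they do not depend on the signs.

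Choose all signs independently and uniformly. For two labelings, $\langle g,g'\rangle$ is a sum of $d$ independent terms in $[-1/d,1/d]$. Its mean is the fraction $o(g,g')$ of coordinates with equal labels. By Hoeffding's inequality,
$$|\langle g,g'\rangle-o(g,g')|\le\gamma^2/2\tag{12}$$
fails with probability at most $2e^{-d\gamma^4/8}$. Since $m\gamma^{-4}\log(NQ)=O(T^7\log(Qd))$, condition (1) and a union bound give signs satisfying (12) for all pairs. Fix them as public data.

### D.2 Proof of Theorem 4.1

*The objective.* Put $x^\circ=-m^{-1/2}\sum_ka_{v_k}$. By (12), $\|x^\circ\|^2\le2$, and every $g\in K_{v_k}$ satisfies
$$\langle g,x^\circ\rangle\le-\frac{1-m\gamma^2}{2\sqrt m}\le-\frac1{4\sqrt m}.$$
Hence $\min\varphi\le-1/(4\sqrt m)$, and all minimizers have norm at most $2$.

The function $\varphi$ is convex and $2$-Lipschitz, and $f$ is its Moreau envelope with parameter $\gamma/2$. Thus $f$ has the same minimum and minimizers as $\varphi$, and $f\ge\varphi-\gamma$. The minimizing $y$ in (6) is within distance $\gamma$ of $x$. The gradient of $f$ has norm at most $2$ and is $(2/\gamma)$-Lipschitz. Therefore $f\in\mathcal F_\nu(4\gamma^{-\nu},2)$.

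*The run.* Define $\varphi_t$ and $f_t$ by restricting to $k\le t$ in (6). Represent each slice by the anchor $\bar x$ that vanishes on its block. Call a node *bad* for the slice if $|\langle g,\bar x\rangle|>\gamma\|\bar x\|$ for some $g\in K_{v'}$, with $v'$ in its subtree.

Different children of a node have disjoint sets of labels. By (12) and Lemma B.1, fewer than $2/\gamma^2$ of them are bad. So, with probability at least $1-2mQ/(\gamma^2N)\ge3/4$, no $v_t$ is bad for any slice of round $t$ in the truncated run. Assume this event.

Let $y$ be within distance $\gamma$ of a slice of round $t\le T$, with block $B_j$. If $\|y\|\ge4$, both $\varphi(y)$ and $\varphi_t(y)$ equal $2\|y\|-4$. Otherwise, $(I-P_{B_j})y=\bar x+e$ with $\|e\|\le\gamma$ and $\|\bar x\|\le5$.

In the latter case, take $k>t$ and $g'\in K_{v_k}$. Applying (5) repeatedly with the same $j$ gives $g\in K_{v_t}$ with $P_{B_j}g=P_{B_j}g'$. Then
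$$\langle g'-g,y\rangle=\langle g'-g,\bar x+e\rangle\le12\gamma,$$
so the piece of $g$ dominates that of $g'$. Hence $\varphi=\varphi_t$ within distance $\gamma$ of the slice. Both envelopes are attained within that distance, so $f=f_t$ on the slice.

*The output.* The node $v_m$ is not bad for $\hat x$. If $\|\hat x\|\le4$, then $\varphi(\hat x)\ge-4\gamma-12m\gamma$. Otherwise $\varphi(\hat x)\ge0$. Thus $f(\hat x)\ge-17m\gamma=-1/(8\sqrt m)$, and the error is at least $1/(8\sqrt m)$. Dividing by $4\gamma^{-\nu}2^{1+\nu}$ proves the theorem. ∎

## E PROOFS FOR SECTION 5

### E.1 Proof of Lemma 5.2

Let $f^{\mathrm c}$ be the convex conjugate of $f$. Exchanging two suprema gives
$$\phi_B(z,w)=\max_g\Big\{\langle g,z\rangle-f^{\mathrm c}(g)+\frac18\sum_{i\in B}(2-w_i)g_i^2\Big\}.\tag{13}$$
By (7), $f^{\mathrm c}(g)\ge\langle g,x^\star\rangle-f^\star-r^2+\|g\|^2/2$. Since $0<2-w_i<3$, the maxima are attained and
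$$f(z)\le\phi_B(z,w)\le f^\star+r^2+2\|z-x^\star\|^2.\tag{14}$$
Formula (13) is a maximum of affine functions of $(z,w)$, so $\Phi_\sigma$ is jointly convex. It is also convex and even in $\sigma$, hence nondecreasing for $\sigma\ge0$. Averaging (14) and using Jensen's inequality gives (8).

Suppose first that $\Phi_\sigma$ is differentiable at $(x,w)$. Let $G(B,U)$ be a measurable maximizer in (13) at $z=x+\sigma U$. Averaging the corresponding affine minorants shows that the gradient $(g,-q)$ is given by
$$g=\mathbb EG,\qquad q_i=\tfrac18\mathbb E[\mathbf 1_{i\in B}G_i^2].$$
Fix $U$ and a set $B$ not containing $i$. Adding the optimality inequalities for $B$ and $B\cup\{i\}$ gives
$$(2-w_i)\big[G_i(B\cup\{i\},U)^2-G_i(B,U)^2\big]\ge0 .$$
The event $i\in B$ is independent of $U$ and of $B\setminus\{i\}$. Therefore $\mathbb E[G_i^2\mid i\in B]\ge\mathbb EG_i^2\ge g_i^2$, and $q_i\ge\alpha g_i^2/8$.

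These inequalities define a closed convex set. At an interior point, every subgradient lies in the closed convex hull of limits of nearby gradients (Rockafellar, 1970, Theorem 25.6). So they hold for all subgradients. ∎

### E.2 Proof of Lemma 5.3

Drop the index $t$, and write $\pi(h)=\sum_i\pi_i(h_i)$. By optimality in (9), there is $q$ with $(g,-q)\in\partial\Phi_\sigma(y+h,w)$ and
$$(\tau-q_i)(w_i'-w_i)\ge0\quad\text{for all }w_i'\in[0,1].\tag{15}$$
The subgradient inequality gives
$$\Psi(u,\bar w)\ge V+\langle g,u-y\rangle+\sum_i\Big\{\big[-g_ih_i-\pi_i(h_i)\big]+\big[(\tau-q_i)(\bar w_i-w_i)\big]\Big\}.$$
The first bracket is nonnegative by convexity of $\pi_i$ and $\pi_i(0)=0$. The second is nonnegative by (15). It suffices to show that one of them is at least $\eta g_i^2/2$.

If $i\in J$ or $|h_i|\le\rho$, then $g_i=-h_i/\eta$, and the first bracket equals $\eta g_i^2/2$.

Otherwise $|g_i|>\rho/\eta$, and Lemma 5.2 gives $q_i>\alpha\rho^2/(8\eta^2)=2\tau$. Then (15) forces $w_i=1$. Since $i\notin J$, we have $\bar w_i<1/2$. The second bracket is therefore at least $q_i/4\ge\alpha g_i^2/32\ge\eta g_i^2/2$. ∎

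### E.3 Proof of Theorem 5.1

*Clients can compute their answers.* On $\mathcal D_t$, we have $\|h\|\le\sqrt{20}\,\theta_t\le5$, and $|h_i|\le2\rho_t$ for $i\notin J_t$. For $i\notin J_t\cup B'$, it follows that $|\xi_i-h_i|<\sigma_t$, so $[h]_\xi$ agrees with $\xi$ in coordinate $i$. Thus $y_t+[h]_\xi+\mathbb R^B$ lies in the client's slice. For fixed $h$, the point $[h]_\xi$ is uniform on $h+[-\sigma_t,\sigma_t)^d$. Each answer is therefore an unbiased estimate of $\Phi_{\sigma_t}(y_t+h,w)$.

*Sampling.* Call a quantity polynomial if it is at most $(dT)^{O(1)}$. All parameters and their reciprocals are polynomial, and $\|y_t\|\le5T+1$. Choose $\zeta>0$, with $1/\zeta$ polynomial, such that
$$\zeta+2\theta_t\big(1/\eta+20E_t/\rho_t^2\big)\sqrt{2\eta\zeta}\le\theta_tE_t\quad\text{for all }t<T.\tag{16}$$

By (14), the answers lie in a fixed interval of polynomial length. By (8), the objective in (9) has polynomial oscillation on the $\frac12$-neighborhood of $\mathcal D_t$. Being convex, it has a polynomial Lipschitz constant on $\mathcal D_t$. A net of $(dT)^{O(d)}$ points thus approximates its minimum over $\mathcal D_t$ within $\zeta/3$.

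Condition on the past, and apply Hoeffding's inequality with a union bound over the net. For large enough $C_1$, all averages are accurate within $\zeta/3$, except with probability $1/(20T)$. Step 4 then returns a $\zeta$-minimizer over $\mathcal D_t$.

Both $|B|$ and $|B'|$ are binomial with mean $s/6$. Each exceeds $s/3$ with probability at most $e^{-s/18}$. Since $s\ge C\log(dT)$, the probability that this ever happens is at most $1/20$. We now work on the event, of probability at least $9/10$, that neither kind of failure occurs.

*Potential.* For $t\le T$, the parameters give $r^2\le E_t$ and $d\sigma_t^2=640\eta^2E_t/\alpha^4\le E_t$. By (8), $\Psi_t(x^\star,0)\le f^\star+2E_t$. We prove by induction that
$$Z_t:=\Psi_t(x_t,w_t)-f^\star+\frac{E_t}2\|v_t-x^\star\|^2\le10E_t .$$
The case $t=0$ follows from (8).

Assume the bound at $t$. Since $\Phi_\sigma\ge f^\star$,
$$|J_t|\le2\sum_iw_{t,i}\le20E_t/\tau_t=s/3,$$
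so the round does not abort. Let $(h,w)$ and $g$ be as in Lemma 5.3. Let $v'$ be the projection of $v_t-(\eta/\theta_t)g$ onto the unit ball. Then
$$\theta_t\langle g,v_t-x^\star\rangle-\frac\eta2\|g\|^2\le\frac{E_t}2\big(\|v_t-x^\star\|^2-\|v'-x^\star\|^2\big).$$
Apply Lemma 5.3 at $(u,\bar w_t)=(1-\theta_t)(x_t,w_t)+\theta_t(x^\star,0)$. Joint convexity and $\|v_t-x^\star\|\le2$ give
$$V_t-f^\star+\frac{E_t}2\|v'-x^\star\|^2\le(1-\theta_t)Z_t+4\theta_tE_t.\tag{17}$$

In particular, $\pi_t(h)\le V_t-f^\star\le10E_t$, so $(h,w)\in\mathcal D_t$. Hence $(h_t,w_{t+1})$ is a $\zeta$-minimizer of (9) itself. The term $\|h\|^2/(2\eta)$ then gives $\|h_t-h\|\le\sqrt{2\eta\zeta}$.

The map $\nabla\pi_t$ is $(1/\eta+20E_t/\rho_t^2)$-Lipschitz. Also, since projection is nonexpansive,
$$\frac{E_t}2\big(\|v_{t+1}-x^\star\|^2-\|v'-x^\star\|^2\big)\le2E_t\|v_{t+1}-v'\|\le2\theta_t\|\nabla\pi_t(h_t)-\nabla\pi_t(h)\|.$$
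Combine this with (16), (17), $\Psi_{t+1}\le\Psi_t$ and $E_{t+1}\le E_t$. We obtain
$$Z_{t+1}\le(1-\theta_t)Z_t+5\theta_tE_t\le10E_t(1-\theta_t/2)\le10E_{t+1},$$
where the last step uses $E_{t+1}/E_t=(1-\frac1{t+5})^2\ge1-\theta_t/2$. This completes the induction. Therefore
$$f(x_T)-f^\star\le10E_T\le Cn^2/T^2=Cr^2,$$
and undoing the scaling gives the first claim.

*Hölder functions.* If $f\in\mathcal F_\nu(L,R)$, then $f(x)-f^\star\le L\|x-x^\star\|^{1+\nu}/(1+\nu)$. For $a\ge0$, we have $a^{1+\nu}/(1+\nu)\le1+a^2/2$. Taking $a=\|x-x^\star\|/r$ gives (7) with $\Lambda=Lr^{\nu-1}$. The error is therefore at most $CLr^{1+\nu}=CL(nR/T)^{1+\nu}$. ∎
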